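# Reliable Roadmaps Without Linking Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Guestrin and Ormoneit state that, in an expansive free space, polynomially many random milestones are joined by paths that a local controller can follow reliably. Their argument rests on linking sequences, long chains of milestones chosen adaptively from one sample. We give a self-contained proof that needs no such chains. Half of the milestones connect the roadmap, by a union bound over cuts, and the other half shorten its paths. The sample size is exactly the stated one, and the bound on the success probability is slightly stronger. We make two conventions explicit: reachability is symmetric, and milestones are counted within one connected component. Examples show that the statement is false without either.

## 1 Introduction

A robot acting under uncertainty often has a controller that is reliable only over short distances. A roadmap extends its range by passing the robot from one random milestone to the next. Since every leg may fail, the roadmap should be connected by paths with few edges. Theorem 2.3 of Guestrin and Ormoneit [5] states that, in an $(\varepsilon,\alpha,\beta)$-expansive space, about

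$$\frac{16}{\varepsilon\alpha}\ln\frac{8}{\varepsilon\alpha\gamma}+\frac6\beta$$

milestones give paths of at most $3/\beta+1$ edges, with probability at least $1-\gamma$.

The only argument we know for this bound is the one sketched in [5], which follows Hsu, Latombe and Motwani [6]. From each endpoint one grows a *linking sequence* of order $1/\beta$ milestones, each in the lookout of the region reached by its predecessors. One then tracks the volumes of the two regions and joins them. The difficulty is to find the sequences. Spending $1/(\varepsilon\alpha)$ fresh samples on each link gives the product of $1/(\varepsilon\alpha)$ and $1/\beta$, whereas the theorem has their sum. The samples must therefore be reused for sets that depend on them. This is a real obstacle: the argument treats all components of the free space alike, and in that generality its conclusion is false (Section 3).

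We avoid the problem by treating connectivity and path length separately. For connectivity, we need only a single edge across each of a few cuts. For path length, we observe that a random milestone is likely to offer a shortcut to any long path. Every set that a sample must hit is determined independently of that sample, so each estimate is a one-step expectation or a union bound.

Several ingredients have earlier sources. Enlarging a set by the regions of its lookout points is the idea of [6]. Coverage by random milestones was analyzed by Kavraki et al. [7], and the terms *guard* and *connector* come from Siméon et al. [8]. The union bound over cuts goes back to Erdős and Rényi [4]. Sampling a dominating set and then merging its components is the approach of Censor-Hillel, Ghaffari and Kuhn [1] to random induced subgraphs; see also [2]. Our shortcut lemma is a randomized form of the classical bound on diameter in terms of minimum degree, as in Erdős et al. [3]. We use no result of these papers.

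## 2 Roadmaps in expansive spaces

We first fix the setting and state the theorem. Sections 2.1–2.3 each contain one short lemma, and Section 2.4 combines them.

**Free space:** The free space $\mathcal F$ is an open subset of a Euclidean space or smooth manifold, with volume $\mu$ normalized so that $\mu(\mathcal F)=1$. The definitions in [5] apply to each connected component separately, and we take $\mathcal F$ to be one component. All sets and relations are assumed measurable.

**Local controller:** Fix $p\in(0,1]$. Let $\mathcal R(x)$ be the set of configurations that the controller reaches from $x$ with probability at least $p$. Like visibility in [6], reachability is symmetric: $y\in\mathcal R(x)$ if and only if $x\in\mathcal R(y)$.

**Roadmap:** Milestones $x$ and $y$ are adjacent whenever $y\in\mathcal R(x)$. As in [5], success probabilities multiply along a path, so a path with $d$ edges succeeds with probability at least $p^d$. A *sample* is a uniform point of $\mathcal F$, independent of all others.

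**Definition 2.1** *For $\varepsilon\in(0,1]$, the space is $\varepsilon$-good if $\mu(\mathcal R(x))\ge\varepsilon$ for all $x$.*

**Definition 2.2** *For $\alpha,\beta\in(0,1]$, the space is $(\alpha,\beta)$-expansive if, for every $S\subseteq\mathcal F$, the set*

$$\mathrm{LOOKOUT}(S)=\{x\in S:\ \mu(\mathcal R(x)\setminus S)\ge\beta\,\mu(\mathcal F\setminus S)\}$$

*has volume at least $\alpha\mu(S)$.*

We assume both properties throughout this section, and put $\delta=\max(\varepsilon,\alpha,\beta)$.

**Theorem 2.3** *Let $\gamma\in(0,1]$, and build a roadmap on*

$$N\ \ge\ 2\left\lceil \frac{8\ln(8/\varepsilon\alpha\gamma)}{\varepsilon\alpha}+\frac3\beta\right\rceil+2$$

*samples. With probability at least $1-\gamma$, every two milestones are joined by a path of at most $3/\delta+1$ edges. Such a path succeeds with probability at least $p^{3/\delta+1}\ge p^{3/\beta+1}$.*

If the free space has several components, condition on which samples fall in each. The theorem then applies to any component that receives the stated number.

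### 2.1 Reachable regions are large

Expansiveness is assumed for every set, so we may apply it to very small sets and to their complements.

**Lemma 2.4** *Almost every $y$ satisfies $\mu(\mathcal R(y))\ge\delta$.*

**Proof:** Let $\eta>0$. If the points with $\mu(\mathcal R(y))\le\beta-\eta$ had positive volume, a set of them with volume in $(0,\eta)$ would have an empty lookout. This gives the bound $\beta$.

For the bound $\alpha$, let $B_j$ be the ball of radius $1/j$ about $y$. By Lebesgue's density theorem, a measurable set has density zero at almost every point outside it. Fubini's theorem and symmetry then show that, for almost every $y$,

$$\mu(\mathcal R(x)\cap B_j)/\mu(B_j)\to0\quad\text{for almost every }x\notin\mathcal R(y).$$

Each such $x$ lies outside $\mathrm{LOOKOUT}(\mathcal F\setminus B_j)$ for all large $j$. By dominated convergence, the part of this lookout outside $\mathcal R(y)$ has volume tending to zero. The whole lookout has volume at least $\alpha(1-\mu(B_j))$, so $\mu(\mathcal R(y))\ge\alpha$. ∎

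Almost surely every milestone satisfies this bound, and we assume so from now on.

### 2.2 Crossing a cut

An edge *crosses* $S$ if exactly one of its ends lies in $S$. The next lemma explains why $1/\beta$ enters the sample size additively.

**Lemma 2.5** *Fix $S$ with $\mu(S)\le1/2$, and let $r=\lceil2/\beta\rceil$. The probability that no edge among $h+r$ samples crosses $S$ is at most $\exp(-\tfrac38\alpha\mu(S)h)$.*

**Proof:** Let $W_t$ be the set of points outside $S$ that are reachable from those of the first $t$ samples that lie in $S$. A later sample in $W_t$ creates a crossing edge. Put $Z_t=0$ if an edge among the first $t$ samples crosses $S$, and $Z_t=e^{-r\mu(W_t)}$ otherwise. Then $Z_0=1$ and $Z_t$ never increases. To avoid a crossing, the last $r$ samples must all miss $W_h$, so the probability in question is at most $E[Z_h]$.

Condition on the first $t$ samples. If $\mu(W_t)>1/2$, the next sample lands in $W_t$ with probability at least $\alpha\mu(S)$. If $1/4<\mu(W_t)\le1/2$, it still does so with probability at least $\frac38\alpha\mu(S)$. Either way, landing there makes $Z_{t+1}=0$.

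If $\mu(W_t)\le1/4$, the next sample lands in $\mathrm{LOOKOUT}(S\cup W_t)$ with probability at least $\alpha\mu(S)$. It then either lies in $W_t$, or lies in $S$ and adds volume at least $\beta/4$ to $W_t$. In both cases $Z_{t+1}\le e^{-1/2}Z_t\le\frac58Z_t$.

Thus $E[Z_{t+1}]\le(1-\frac38\alpha\mu(S))E[Z_t]$ for every $t$, and the lemma follows. ∎

### 2.3 Shortening a path

**Lemma 2.6** *Let $u$ and $v$ be at distance $d_0<\infty$ in a given roadmap. After $n$ further samples are added, their distance exceeds $3/\delta+1$ with probability at most $d_0\,e^{-2\delta^2n/3}$.*

**Proof:** Let $d$ be the current distance, and let $\Phi=\max(0,\,d-\lfloor3/\delta+1\rfloor)$ be its excess. Suppose $\Phi>0$, and fix a shortest path. Let the next sample be adjacent to $s$ of its $d+1$ vertices, so that $E[s]\ge(d+1)\delta$.

If $s>3$, going through the new sample from the first of these vertices to the last saves at least $s-3$ edges. So $\Phi$ drops by at least $\min(\Phi,s-3)$. Both $\Phi$ and $s-3$ are at most $d-2$, so the drop is at least $\Phi\,(s-3)/(d-2)$. This last bound holds trivially when $s\le3$. Since $d-2>3/\delta-1$,

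$$\frac{E[s]-3}{d-2}\ \ge\ \delta-\frac{3(1-\delta)}{d-2}\ \ge\ \frac{2\delta^2}{3-\delta}\ \ge\ \frac{2\delta^2}{3}.$$

Each sample therefore multiplies $E[\Phi]$ by at most $1-2\delta^2/3$. As $\Phi$ is a nonnegative integer, initially at most $d_0$, Markov's inequality completes the proof. ∎

### 2.4 Proof of the theorem

Put $L=\ln(8/\varepsilon\alpha\gamma)$, $n=\lfloor N/2\rfloor-1$ and $\lambda=\varepsilon\alpha n/8$. Then $n\ge8L/(\varepsilon\alpha)+3/\beta$, which gives $n\ge20$ and $\lambda\ge L\ge\ln8$. Also $\delta^2n\ge8\lambda$. From $N\le2n+3\le2.15n$, $n=\gamma\lambda e^L$ and $\lambda\le(2/e)e^{\lambda/2}$ we obtain

$$N\le1.6\,\gamma\,e^{3\lambda/2}.\tag{1}$$

Let $H$ be the roadmap on the first $n$ milestones. Call the first $g=\lfloor n/4\rfloor\ge3n/16$ of them *guards*, and the other $n-g\ge3n/4$ *connectors*.

**Cells:** Order the guards $z_1,\dots,z_g$ greedily, each time maximizing the volume of

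$$Q_j=\mathcal R(z_j)\setminus\bigcup_{i<j}\mathcal R(z_i).$$

These sets are disjoint and their volumes are nonincreasing. Let $Q_1,\dots,Q_m$ be those of volume at least $\delta/2$, so that $1\le m\le2/\delta$.

For $j>m$, the greedy rule shows that the part of $\mathcal R(z_j)$ outside $Q_1\cup\dots\cup Q_m$ has volume less than $\delta/2$. Hence some $i(j)\le m$ satisfies

$$\mu(\mathcal R(z_j)\cap Q_{i(j)})\ge\delta^2/4 .$$

For $i\le m$, let the cell $C_i$ consist of $Q_i$ and all $Q_j$ with $i(j)=i$. Add to $C_1$ the points that no guard reaches. The cells partition $\mathcal F$, each has volume at least $\delta/2$, and they depend only on the guards.

**Connectivity:** We bound the probabilities of three bad events, conditioning on the guards for the last two.

(a) *Some milestone other than a guard is adjacent to no guard.* Integrating $1/(1-t)\ge4t$ gives $1-\delta\le e^{-2\delta^2}$. By (1), the probability is at most

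$$N(1-\delta)^g\le Ne^{-3\lambda}\le1.6\cdot8^{-3/2}\gamma\le0.1\gamma.$$

(b) *For some $j>m$, no connector lies in $\mathcal R(z_j)\cap Q_{i(j)}$.* By (1), the probability is at most

$$g\,e^{-3\delta^2n/16}\le(N/8)\,e^{-3\lambda/2}\le0.2\gamma.$$

(c) *Some nonempty union of cells, of volume at most $1/2$, is crossed by no edge between connectors.* There are $h+\lceil2/\beta\rceil$ connectors, where $h\ge6L/(\varepsilon\alpha)-1\ge16L/(3\varepsilon\alpha)$. A union of $k$ cells has volume at least $k\varepsilon/2$, so Lemma 2.5 bounds its contribution by $e^{-kL}$. Since $me^{-L}\le\gamma/4$, the probability is at most

$$\sum_{k\ge1}\binom mk e^{-kL}\le e^{\gamma/4}-1\le0.3\gamma.$$

Suppose none of these events occurs. Then each guard $z_j$ with $j>m$ is joined to $z_{i(j)}$ through a connector. Each connector in $C_i$ lies in some $Q_j\subseteq C_i$, and so is joined in $H$ to $z_i$.

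If $H$ were disconnected, $z_1,\dots,z_m$ would therefore split into two nonempty groups with no path between them. The cells of one group have total volume at most $1/2$, and an edge crossing their union would give such a path. So $H$ is connected, and every other milestone is adjacent to it.

**Path length:** Fix two milestones $u$ and $v$, and condition on them and on $H$. At least $n$ samples remain. If the roadmap on $H\cup\{u,v\}$ is connected, Lemma 2.6 applies with $d_0\le N$. Hence the probability that, for some pair, this roadmap is connected but the final distance exceeds $3/\delta+1$ is at most

$$\tfrac12N^3e^{-16\lambda/3}\le\tfrac12(1.6)^3\,8^{-5/6}\gamma^3\le0.4\gamma.$$

The four failure probabilities sum to at most $\gamma$. ∎

## 3 Examples

In this section, we show that both conventions are necessary. The examples play no part in the proof. In each, $\gamma=1/2$, $N$ equals the bound in Theorem 2.3, and the controller succeeds with probability $p\in(0,1)$ on $\mathcal R(x)$ and fails elsewhere.

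**Several components:** Take $q\ge2$ components of equal volume. Divide each into halves $A$ and $B$, and divide these into equal pieces $A_1,\dots,A_q$ and $B_1,\dots,B_q$. Two points reach each other if they lie in the same half, or in matching pieces $A_i$ and $B_i$. We may take $\varepsilon=1/(2q)$, even if goodness is measured against the whole free space.

Each component is $(1/9,\,1/(8q))$-expansive. To check this, give each half volume one, and let $S$ have volume $a$ in $A$ and $b\le a$ in $B$. Its complement has volume at most $2(1-b)$.

- If $b\ge1/2$, then $S\cap B$ is at least a third of $S$, and its points reach volume at least $1-b$ outside $S$.
- If $b<1/2$ and $a\le5/6$, then $S\cap A$ is at least half of $S$, and its points reach volume at least $1/6$ outside $S$.
- If $b<1/2$ and $a>5/6$, then at least a third of the $B_i$ are at most three quarters filled by $S$. The matching $A_i$ contain volume at least $1/6\ge(a+b)/9$ of $S$. These points reach volume at least $1/(4q)$ outside $S$.

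Now draw $N=\Theta(q\log q)$ samples from the whole space, and let $q\to\infty$. Both halves of the first component receive milestones with probability tending to one. The expected number of edges between these halves is at most $N^2/(4q^3)$, which tends to zero. So, with probability tending to one, two milestones in the same component are joined by no path. This component typically holds only $O(\log q)$ milestones, far too few for a linking sequence of length comparable to $1/\beta=8q$.

**One-way controllers:** Let $\mathcal F=(0,1)$ and $c=2^{-12}$. Put $\mathcal R(x)=(0,(1+x)/2)$ for $x<1-c$, and $\mathcal R(x)=\mathcal F$ otherwise. This space is $1/2$-good.

It is also expansive with $\alpha=c/4$ and $\beta=1/3$, because every $x$ in the rightmost $\alpha$-fraction of a set $S$ lies in its lookout. This is clear for $x\ge1-c$. For smaller $x$ we have $\mu(\mathcal F\setminus S)\ge1-x-\alpha\ge\frac34(1-x)$, while $x$ misses only volume $\frac12(1-x)$.

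Since $N>128/c$, both $(0,1/2]$ and $[1-c,1)$ contain milestones with probability greater than $1/2$. A step from below $1-c$ at most halves $1-x$, so a path from the first interval to the second has at least 11 edges. Its success probability is less than $p^{10}=p^{3/\beta+1}$.

## 4 Discussion

We proved the roadmap guarantee of [5] with its stated constants, under two conventions without which it fails. The proof replaces the search for long adaptive chains by two one-step observations. A new milestone tends to enlarge the region reached across a cut, and it tends to shorten a long path.

This also clarifies the role of $\beta$. In the sample size, it pays only for $\lceil2/\beta\rceil$ connectors that all cuts share. In the success probability, it can be replaced by $\max(\varepsilon,\alpha,\beta)$. A small $\beta$ thus calls for more milestones, but does not by itself force paths with more legs.
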